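# Certificate Width and the Second-Order Sample Complexity of Classification Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a classification bandit, each of $K$ arms is good or bad according to whether its mean reaches a threshold, and the agent must evaluate a known Boolean rule of these labels with error probability at most $\delta$. As $\delta\to0$ this takes $Q^*\ell$ samples, where $\ell=\log(1/\delta)$ and $Q^*$ is the characteristic time. We bound the error of this approximation through the width $w$, the size of the largest clause in a conjunctive normal form of the true answer. For every rule, all reward distributions on $[0,1]$ and $\delta\le1/60$, our algorithm uses at most $Q^*\big(\ell+O(\sqrt{w\ell}+w\log(2+Q^*))\big)$ samples in expectation. The hidden constant depends only on the threshold. Given an upper bound $\bar Q$ on $Q^*$, another tuning makes the remainder $O((\sqrt{w\ell}+w)\log\log\bar Q)$. Conversely, for every monotone rule whose largest minimal clause has size $w\ge2$, every $\delta$-correct algorithm exceeds the classical lower bound by $\Omega(\sqrt{w\ell}+w)\,Q^*$ on some Bernoulli model with $Q^*$ polynomial in $K$ and $\ell$.

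## 1 INTRODUCTION

We study how many noisy measurements are needed to reach one verdict about many objects. There are $K$ arms with unknown reward distributions, and an arm is good if its mean is at least a threshold $\xi$. A known rule turns the $K$ labels into the answer "positive" or "negative". The agent samples adaptively and must give this answer with probability at least $1-\delta$.

**Example 1.1.** (Counting, Tabata et al. 2023) *A specimen is positive if at least $L$ of its $K$ cells are malignant.*

**Example 1.2.** (Local patterns) *The cells are the vertices of a graph, and a specimen is positive if some connected group of $k$ cells is entirely malignant.*

**Example 1.3.** (Game trees, Nameki et al. 2026) *The arms are the leaves of a minimax tree, and the answer is positive if the root value is at least $\xi$.*

Write $\ell=\log(1/\delta)$. As $\delta\to0$, the optimal cost of such a problem is $Q^*\ell$, where $Q^*$ is the value of an allocation program (Garivier and Kaufmann, 2016). For the counting rule with Bernoulli rewards, Tabata et al. (2023) solved this program in closed form and attained its value by tracking posterior samples. Their analysis assumes a unique optimal allocation, and its lower-order term contains a factor exponential in $K$. Nameki et al. (2026) proved asymptotic optimality for game trees, with a stopping threshold that grows linearly in the number of leaves. Since $K$ is large in these applications, one would like to know how small $\delta$ must be before $Q^*\ell$ is the real cost, and how large the correction is.

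Existing finite-confidence results do not settle this. General analyses of asymptotically optimal algorithms (Degenne et al., 2019; Wang et al., 2021; Poiani et al., 2025) have remainders that grow polynomially in $K$ and depend on the model beyond the factor $Q^*$. Kaufmann and Koolen (2021) introduced the rank of a problem, which is essentially our width. They used it to lower the stopping threshold, while still paying for the number of clauses. For $L=1$, Li and Cheung (2026) give bounds that match up to logarithmic factors, and so do not preserve the leading constant.

The problem is also related to query complexity. With a common known noise level, it is the noisy decision tree model (Feige et al., 1994; Kenyon and King, 1994; Gu et al., 2025, 2026), where the worst-case cost is studied. The program for $Q^*$ is a weighted form of fractional certificate complexity (see Gavinsky et al., 2017). Without noise, the size of the largest minimal certificate is the optimal competitive ratio for evaluating a monotone function with priced queries (Cicalese and Laber, 2011). We show that the same parameter governs the second-order term under unknown noise.

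Our contributions are as follows. Throughout, $\delta\le1/60$, and constants may depend on $\xi$.

- We propose Reserve Tracking (R-Tracking). For every Boolean rule and all reward distributions on $[0,1]$, its expected cost is at most $Q^*(\ell+O(\sqrt{w\ell}+w\log(2+Q^*)))$, where $w$ is the width of the true answer (Theorem 5). The number of arms, the number of clauses and the gaps enter only through $Q^*$. No uniqueness assumption is needed.
- For each monotone rule with $w\ge2$, we prove that an excess of order $(\sqrt{w\ell}+w)Q^*$ is unavoidable in the worst case (Theorem 2).
- For each such rule, consider the models with $Q^*\le\bar Q$, where $\bar Q$ is at least a fixed polynomial in $K$ and $\ell$. The two bounds determine the worst-case second-order term over these models up to a factor $\log\log\bar Q$, and up to a constant once $\ell\ge w\log^2\bar Q$ (Corollary 9).

R-Tracking never solves the allocation program, and it uses no confidence intervals. Each arm holds its recent evidence in a reserve, and the sizes of the reserves decide which arm is drawn.

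Several ingredients are borrowed. The evidence is the wealth of a mixture of bets (Cover, 1991; Waudby-Smith and Ramdas, 2024). The pairing of quadratic weights with a reciprocal potential comes from the INF policy of Audibert and Bubeck (2009). The reserves play the role of virtual queues (Neely, 2010). To our knowledge, their combination and the resulting bounds are new.

## 2 CLASSIFICATION BANDITS

This section defines the problem for a general rule. Appendix A lists the notation.

### 2.1 Problem Setting

A model $P=(P_1,\dots,P_K)$ consists of distributions on $[0,1]$ with means $\mu_i$. Each pull returns an independent sample. Fix $\xi\in(0,1)$. Arm $i$ has label $+$ (good) if $\mu_i\ge\xi$ and label $-$ (bad) otherwise. A rule is a nonconstant map $F:\{+,-\}^K\to\{\text{positive},\text{negative}\}$. It is *monotone* if making an arm good never turns a positive answer into a negative one.

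**Definition 1** (clauses and width)**.** *A literal $a=(i,\sigma)$ is the statement that arm $i$ has label $\sigma$. A clause is a set of literals on distinct arms. For each answer $o$, we fix a family $\mathcal U_o$ of clauses such that $F=o$ if and only if every $U\in\mathcal U_o$ contains a true literal. The width of $o$ is $w_o=\max_{U\in\mathcal U_o}|U|$. For a monotone rule, we take $\mathcal U_o$ to be the minimal clauses implied by $F=o$.*

Such a family always exists, since it is a conjunctive normal form. A clause whose literals are all false is a certificate against the answer $o$.

**Definition 2** ($\delta$-correct)**.** *An algorithm is $\delta$-correct if, on every model, the probability that it stops with the wrong answer is at most $\delta$.*

**Problem 1.** *Given $F$, $\xi$ and $\delta\le1/60$, find a $\delta$-correct algorithm whose number of pulls $\tau$ has the smallest possible expectation.*

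Let $d(p,q)$ be the Bernoulli Kullback–Leibler divergence, and let $\ell_\delta=d(\delta,1-\delta)$. We have $\ell\ge4$ and $\ell-1\le\ell_\delta\le\ell$. The constants $C,C_1$ and those hidden by $O(\cdot)$ depend only on $\xi$.

## 3 OPTIMAL ALLOCATION

We first recall the first-order lower bound and then state the second-order one.

### 3.1 Lower Bound

For a reward $r$ from arm $i$, put

$$X_{(i,+)}=\frac{r-\xi}{\xi},\qquad X_{(i,-)}=\frac{\xi-r}{1-\xi},\qquad d_a=\max_{\nu\in[0,1]}\mathbb E\log(1+\nu X_a).$$

Then $X_a\ge-1$. If $a$ is false, then $\mathbb EX_a\le0$ and $d_a=0$. If $a$ is true and the arm is Bernoulli, then $d_a=d(\mu_i,\xi)$. In general, $d_a$ is the infimum of $\mathrm{KL}(P_i,P_i')$ over distributions $P_i'$ on $[0,1]$ that make $a$ false (Honda and Takemura, 2010).

For a model with answer $o$, define

$$Q^*=\min\Big\{\sum_aS_a\ :\ S\ge0,\ \ \sum_{a\in U}S_ad_a\ge1\ \text{ for all }U\in\mathcal U_o\Big\},\tag{1}$$

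with $Q^*=\infty$ if the program is infeasible. For the counting rule, this is the program solved by Tabata et al. (2023).

We use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). Let $N_i(t)$ count the pulls of arm $i$. If a stopping time $T$ is finite $P$-almost surely, and the event $A\subseteq\{T<\infty\}$ is determined by time $T$, then

$$\sum_i\mathbb E_P[N_i(T)]\,\mathrm{KL}(P_i,P_i')\ge d(P(A),P'(A)).\tag{2}$$

**Proposition 1.** (Classical bound) *Every $\delta$-correct algorithm satisfies $\mathbb E\tau\ge Q^*\ell_\delta$.*

*Proof.* Assume $\mathbb E\tau<\infty$. Given $U\in\mathcal U_o$, alter the arms of its true literals so that these literals become false. The answer changes, so (2) gives $\sum_{a=(i,\sigma)\in U}\mathbb E[N_i(\tau)]\,d_a\ge\ell_\delta$. Assigning $\mathbb E[N_i(\tau)]/\ell_\delta$ to the true literal of each arm $i$ is therefore feasible in (1). □

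### 3.2 Second-Order Lower Bound

**Theorem 2.** *Let $F$ be monotone, let $o$ be an answer with $w=w_o\ge2$, and let $\delta\le1/60$. For every algorithm that is $\delta$-correct on Bernoulli models, there is a Bernoulli model with answer $o$ and $Q^*\le C(K+\ell)^4$ on which*

$$\mathbb E\tau\ge Q^*\Big(\ell_\delta+\frac{\sqrt{w\ell}+w}{12000}\Big).$$

The proof is in Appendix B.6. The term $w$ is the cost of finding a true literal in a clause. The term $\sqrt{w\ell}$ is the cost of finding the most informative one.

## 4 R-TRACKING

R-Tracking runs two verifiers, one for each answer, on separate samples. It has a tuning parameter $\lambda\ge1$. The default $\lambda=1$ requires no knowledge of the model.

### 4.1 Reserves and Releases

Fix an answer $o$ and write $w=w_o$. Set

$$c=\frac4{\min(\xi,1-\xi)},\quad B=\sqrt{\frac{\lambda\ell}{w}}+6c\lambda,\quad R=wB^2,\quad\theta=\frac{c\lambda}B,\quad\kappa=e^{1-\lambda}.$$

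Thus $c\ge8$, $\sqrt R\ge B\ge48$, $\theta\le1/6$ and $\kappa\le1$. Write $\langle b\rangle=\max(b,c)$ and define

$$f(b)=\begin{cases}1/b,&b\ge c,\\ 2/c-b/c^2,&b<c.\end{cases}$$

This is a convex decreasing bijection from $\mathbb R$ to $(0,\infty)$, with $f'(b)=-\langle b\rangle^{-2}$. The release map, the released amount and the sampling weight are

$$\varphi(b)=f^{-1}\big(f(b)+1/R\big),\qquad g(b)=b-\varphi(b),\qquad q(b)=\langle b\rangle(\langle b\rangle+c).$$

We set $\varphi(-\infty)=-\infty$.

For each literal $a$, the verifier keeps a *reserve* $b_a(\nu)$, which is a function of the bet $\nu\in[0,1]$. It also keeps a released total $G_a$ and an evidence $E_a$. For a function $b$ on $[0,1]$, let $b^*=\max_\nu b(\nu)$, and define the prior and the posterior

$$\pi(d\nu)=\kappa\nu^{\kappa-1}d\nu,\qquad p_b(d\nu)\propto e^{b(\nu)}\pi(d\nu).$$

**Algorithm 1** Verifier for the answer $o$

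Start with $n=0$, and with $b_a\equiv B$ and $G_a=E_a=0$ for all $a$. Repeat the following.

1. Find $U\in\mathcal U_o$ minimizing $\sum_{a\in U}\big(G_a+g(b_a^*)\big)$.
2. **Release.** If the minimum is at least $n+1$, then for every literal $a$ set $G_a\leftarrow G_a+g(b_a^*)$ and afterwards $b_a\leftarrow\varphi\circ b_a$. Increase $n$ by one.
3. **Pull.** Otherwise, draw $a\in U$ with probability proportional to $q(b_a^*)$. Let $\bar\nu$ be the mean of $p_{b_a}$. Pull the arm of $a$ and set
$$E_a\leftarrow E_a+\log(1+\bar\nu X_a),\qquad b_a(\nu)\leftarrow b_a(\nu)+\log(1+\nu X_a).$$

The *statistic* of the verifier is $\min_{U\in\mathcal U_o}\sum_{a\in U}E_a$.

**Algorithm 2** R-Tracking

1. Let the two verifiers pull alternately until the statistic of one of them reaches $\log\ell$. Call that verifier the leader.
2. From then on, repeat $\lceil\sqrt\ell\rceil$ pulls by the leader followed by one pull by the other verifier.
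3. As soon as the statistic of a verifier reaches $\ell$, stop and return its answer.

**Remark 1.** (Computation) *The rule is accessed only by finding a clause of minimum weight. This is a selection problem for the counting rule and a bottom-up pass for a game tree. The remaining nonelementary operations are one-dimensional concave maximizations and integrals, which we treat as exact.*

### 4.2 Characterization of the Posterior

The map $\varphi$ is increasing and concave (Lemma 10). Every reserve is therefore concave in $\nu$, finite on $[0,1)$, and continuous as a map into $[-\infty,\infty)$.

**Lemma 3.** (Posterior near the peak) *For every such function $b$,*

$$b^*-\int b\,dp_b\le2\lambda+2\log3.$$

The bound does not depend on the number of samples or on the gap of the arm. It lets the verifier sample according to the peak of a reserve while betting according to its posterior.

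### 4.3 Main Theorems

The first theorem bounds the error probability, and the second bounds the cost.

**Theorem 4.** (Correctness) *For every $\lambda\ge1$, R-Tracking is $\delta$-correct.*

*Proof of Theorem 4.* If $o$ is the wrong answer, some $U\in\mathcal U_o$ has only false literals. Then $\mathbb EX_a\le0$ for all $a\in U$. Each bet $\bar\nu$ is chosen before the pull, so $\exp(\sum_{a\in U}E_a)$ is a nonnegative supermartingale starting at 1. Ville's inequality gives

$$\mathbb P[\text{the statistic of the wrong verifier ever reaches }x]\le e^{-x}.\tag{3}$$

Take $x=\ell$. □

**Theorem 5.** (Sample complexity) *Let $F$ be any rule, let $\delta\le1/60$ and let $\lambda\ge1$. Consider any model on $[0,1]$ with $Q^*<\infty$, and let $w$ be the width of its answer. Then R-Tracking satisfies*

$$\mathbb E\tau\le Q^*(\ell+C\rho),\qquad\rho=\sqrt{\lambda w\ell}+\lambda w+e^{-\lambda}w\log(1+Q^*).$$

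*Proof of Theorem 5.* We use three lemmas about a single verifier. They are proved in Appendix B.

**Lemma 6.** (Total weight) *At all times, $\langle b_a^*\rangle\le2\sqrt R$ for every literal $a$. At every pull, the selected clause satisfies $\sum_{a\in U}q(b_a^*)\le(1+\theta)^2R$.*

**Lemma 7.** (Drift) *Let $d_a>0$, and let $\nu_a$ attain the maximum that defines $d_a$. For every $b\in\mathbb R$,*

$$\mathbb Ef\big(b+\log(1+\nu_aX_a)\big)\le f(b)-d_a/q(b).$$

These two lemmas will show that a release occurs about once in $Q^*$ pulls. The third shows that each release is worth almost one unit of evidence for every clause. It holds on every sample path, so no union bound over clauses is needed.

**Lemma 8.** (Releases yield evidence) *After $t$ pulls and $n$ releases, every $U\in\mathcal U_o$ satisfies*

$$\sum_{a\in U}E_a\ge(1-2\theta)n-wB-\kappa w\log(1+t/w).$$

*In particular, only finitely many releases occur between two pulls.*

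*Step 1: the verifier of the true answer.* Let $T(x)$ be the number of pulls this verifier needs, when run alone, for its statistic to reach $x$. We claim that

$$\mathbb ET(x)\le Q^*(x+O(\rho))\qquad\text{for }0<x\le\ell.\tag{4}$$

Let $S$ be an optimal solution of (1). It vanishes on the literals with $d_a=0$. Define

$$M=\sum_{a:\,d_a>0}S_a\,f\big(b_a(\nu_a)\big)\ge0.$$

Initially $M=Q^*/B$. By the definition of $\varphi$, each release adds exactly $Q^*/R$ to $M$.

Consider a pull with selected clause $U$. Since $q$ is nondecreasing, $q(b_a(\nu_a))\le q(b_a^*)$. By Lemma 7, the conditional expected decrease of $M$ is at least

$$\sum_{a\in U}\frac{q(b_a^*)}{\sum_{a'\in U}q(b_{a'}^*)}\cdot\frac{S_ad_a}{q(b_a^*)}\ge\frac1{(1+\theta)^2R}.$$

The last inequality uses Lemma 6 and the constraint of (1) for $U$.

Fix an integer $t_0\ge1$ and put $T=\min(T(x),t_0)$. Let $n_T$ be the number of releases before pull $T$. The increments of $M$ at pulls are integrable, because $f$ is Lipschitz and $\log(1+\nu_aX_a)$ is bounded above with finite mean. Summing the increments and using $M\ge0$ gives

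$$\frac{\mathbb ET}{(1+\theta)^2R}\le\frac{Q^*}B+\frac{Q^*}R\,\mathbb En_T.\tag{5}$$

Just before pull $T$, the statistic is below $x$. Lemma 8 thus gives

$$(1-2\theta)n_T\le x+wB+\kappa w\log(1+T/w).\tag{6}$$

Put $u=\mathbb ET/Q^*$. We have $R/B=wB$ and $(1+\theta)^2/(1-2\theta)\le1+7\theta\le3$. From (5), (6) and Jensen's inequality,

$$u\le(1+7\theta)\big(x+2wB+\kappa w\log(1+Q^*u/w)\big).$$

Now $\theta x\le c\sqrt{\lambda w\ell}$ and $wB=\sqrt{\lambda w\ell}+6c\lambda w$. Moreover, $\log(1+Q^*u/w)\le\log(1+Q^*)+\sqrt{u/w}$. Hence

$$u\le x+C_1\rho+3\sqrt{wu}.\tag{7}$$

Since $3\sqrt{wu}\le u/2+5w$ and $w\le\rho$, inequality (7) first gives $u\le2\ell+O(\rho)$. It follows that $\sqrt{wu}=O(\rho)$, and (7) then gives $u\le x+O(\rho)$. Letting $t_0\to\infty$ proves (4).

*Step 2: the two verifiers together.* Give the verifiers independent reward sequences and independent randomization. Let $\mathcal B$ be the event that the wrong verifier, if run forever, reaches $\log\ell$. This event is independent of $T(\ell)$, and $\mathbb P(\mathcal B)\le1/\ell$ by (3). Put $k=\lceil\sqrt\ell\rceil$.

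Before a leader is chosen, the wrong verifier makes at most $T(\log\ell)$ pulls. Afterwards it makes at most $T(\ell)/k$ pulls if it is not the leader. If it is the leader, then $\mathcal B$ occurs and it makes at most $kT(\ell)$ further pulls. Therefore

$$\tau\le T(\log\ell)+\big(1+1/k+k\mathbf 1_{\mathcal B}\big)T(\ell),$$

and so

$$\mathbb E\tau\le\mathbb ET(\log\ell)+\big(1+3/\sqrt\ell\big)\,\mathbb ET(\ell).$$

The theorem follows from (4) and $\log\ell\le\sqrt\ell\le\rho$. □

## 5 CONSEQUENCES

Fix a monotone rule, an answer $o$ and a number $\bar Q$. Define the optimal worst-case excess

$$\mathcal E=\inf_{\delta\text{-correct algorithms}}\ \ \sup_{P:\ \text{answer }o,\ Q^*\le\bar Q}\Big(\frac{\mathbb E\tau}{Q^*}-\ell_\delta\Big).$$

The model class may be either the Bernoulli models or all models on $[0,1]$.

**Corollary 9.** *Let $w=w_o\ge2$ and $\delta\le1/60$. Let $\bar Q\ge C(K+\ell)^4$, where $C\ge1$ is the constant of Theorem 2. Then*

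$$\frac{\sqrt{w\ell}+w}{12000}\le\mathcal E\le O\Big(\min\Big\{\sqrt{w\ell}+w\log\bar Q,\ \ \sqrt{w\ell\log\log\bar Q}+w\log\log\bar Q\Big\}\Big).$$

*In particular, $\mathcal E=\Theta(\sqrt{w\ell})$ whenever $\ell\ge w\log^2\bar Q$.*

*Proof.* Apply Theorem 2 for the lower bound. Apply Theorem 5 with $\lambda=1$ and with $\lambda=\log\log\bar Q$ for the upper bound. □

Under these assumptions, the formula $Q^*\ell$ is uniformly accurate only if $\ell\gg w$, and it is uniformly accurate once $\ell\gg w\log\log\bar Q$. The widths in the three examples are as follows.

| Rule | Answer | Width |
|---|---|---|
| At least $L$ of $K$ arms are good | positive | $K-L+1$ |
| At least $L$ of $K$ arms are good | negative | $L$ |
| Some connected set of $k$ arms is good | negative | $k$ |
| Complete alternating game tree of even depth with $K$ leaves | either | $\sqrt K$ |

For instance, a negative specimen in Example 1.1 is cleared after at most $Q^*(\ell+O(\sqrt{L\ell}+L\log(2+Q^*)))$ measurements in expectation, however many cells it has.

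**Remark 2.** (Scope) *The lower bound is a worst case over models for each rule, and particular models can be easier. We do not claim tightness for non-monotone rules or for $w=1$. Some growth of the remainder with $Q^*$ is necessary, since even one arm incurs an iterated logarithm of its inverse gap (Farrell, 1964).*

## 6 CONCLUSION

For every Boolean classification rule, R-Tracking attains the characteristic time with a remainder controlled by the width of the true answer. For every monotone rule and answer of width at least two, the second-order term $\sqrt{w\ell}$ has the optimal worst-case order. Two questions remain open: the right parameter for non-monotone rules, and whether a similar bound holds when the answer compares arms with each other.

# Supplementary Material

## A NOTATION

| Symbol | Definition |
|---|---|
| $\ell$, $\ell_\delta$ | $\log(1/\delta)$ and $d(\delta,1-\delta)$ |
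| $\mathcal U_o$, $w_o$ | clauses and width of the answer $o$ |
| $X_a$, $d_a$, $\nu_a$ | payoff, information and optimal bet of the literal $a$ |
| $Q^*$ | value of program (1) |
| $b_a$, $b_a^*$ | reserve of $a$ and its maximum |
| $G_a$, $E_a$, $n$ | released total, evidence and number of releases |
| $c,B,R,\theta,\kappa$ | constants of a verifier (Section 4.1) |
| $f,\varphi,g,q$ | potential, release map, released amount and sampling weight |

## B LEMMAS

### B.1 The release map

**Lemma 10.** *The map $\varphi$ is increasing, concave and 1-Lipschitz. The map $g$ is positive, nondecreasing and convex. With $x=\langle b\rangle/R$ and any $y\ge0$,*

$$\varphi'(b)\ge\frac1{(1+x)^2},\qquad g(b)\ge\frac{Rx^2}{1+x}=\frac{\langle b\rangle^2}{R+\langle b\rangle},\qquad g(b-y)\ge g(b)-2y\sqrt{\frac{g(b)}R}.$$

*Proof.* We have $\varphi(b)<b$, and $\varphi'(b)=(\langle\varphi(b)\rangle/\langle b\rangle)^2$ is continuous. There are three consecutive ranges of $b$.

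- If $b\le c$, then $\varphi'(b)=1$ and $g(b)=c^2/R=Rx^2$.
- If $\varphi(b)\le c<b$, then $\varphi'(b)=(c/b)^2$. Here $1/b+1/R\ge1/c$, so $b/c\le1+x$.
- If $\varphi(b)>c$, then $\varphi(b)=b/(1+x)$ and $\varphi'(b)=(1+x)^{-2}$.

Thus $\varphi'$ is nonincreasing with values in $(0,1]$. This proves the qualitative claims and the first inequality.

The second inequality is clear for $b\le c$. Let $b>c$. Since $f(u)\le1/u$ for all $u>0$, we have $f(b/(1+x))\le f(b)+1/R$. Hence $\varphi(b)\le b/(1+x)$, which is the second inequality.

Finally,

$$g'(b)\le1-(1+x)^{-2}\le\frac{2x}{\sqrt{1+x}}\le2\sqrt{g(b)/R}.$$

The third inequality follows from the convexity of $g$. □

### B.2 Proof of Lemma 3

For the uniform prior, bounds of this type are standard facts about log-concave densities (see Kalai and Vempala, 2006). We need the dependence on $\kappa$.

Let $D=b^*-b$. This function is convex and nonnegative, and it vanishes at some $\hat\nu$. Each set $I_t=\{D\le t\}$ is an interval, and $I_1$ has positive length. Let $t\ge1$. If $\nu\in I_t$, then $\hat\nu+(\nu-\hat\nu)/t\in I_1$. Hence $|I_t|\le t|I_1|$.

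Let $v>0$ be the right endpoint of $I_1$, and write $I_t=[u',v']$, so that $u'\le v\le v'$. Since $\kappa\le1$,

$$\pi(I_t)=(v')^\kappa-(u')^\kappa\le v^{\kappa-1}|I_t|,\qquad\pi(I_1)\ge\kappa v^{\kappa-1}|I_1|.$$

It follows that $\pi(I_t)\le(1+t)\pi(I_1)/\kappa$. This also holds trivially for $t<1$. Therefore

$$\int e^{-D/2}d\pi=\int_0^\infty\tfrac12e^{-t/2}\pi(I_t)\,dt\le\frac{3\pi(I_1)}\kappa,\qquad\int e^{-D}d\pi\ge\frac{\pi(I_1)}e.$$

The ratio of these two integrals is $\int e^{D/2}dp_b$, which is thus at most $3e/\kappa=3e^\lambda$. Jensen's inequality gives $\int D\,dp_b\le2\lambda+2\log3$. □

### B.3 Proof of Lemma 6

The release condition maintains the invariant

$$\sum_{a\in U}G_a\ge n\qquad\text{for all }U\in\mathcal U_o.\tag{8}$$

At a pull, the release condition fails for the selected clause $U$. By (8), $\sum_{a\in U}g(b_a^*)<1$. Write $\beta_a=\langle b_a^*\rangle$. Lemma 10 gives

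$$\beta_a^2\le g(b_a^*)(R+\beta_a).\tag{9}$$

For $a\in U$ we get $\beta_a^2<R+\beta_a$, and so $\beta_a<\sqrt R+1$.

We have $1+\nu X_a\le c/4$, so a pull raises $b_a^*$ by at most $\log(c/4)\le\sqrt R-1$. Releases only lower the reserves, and the initial value is $B\le\sqrt R$. Hence $\beta_a\le2\sqrt R$ at all times.

Summing (9) over the selected clause now gives $\sum_{a\in U}\beta_a^2\le R+2\sqrt R\le(\sqrt R+1)^2$. By the Cauchy–Schwarz inequality,

$$\sum_{a\in U}\beta_a(\beta_a+c)\le(\sqrt R+1)\big(\sqrt R+1+c\sqrt w\big)\le\big(\sqrt R+c\sqrt w\big)^2=w(B+c)^2.$$

The last quantity is at most $(1+\theta)^2R$. □

### B.4 Proof of Lemma 7

Let $Y=\log(1+\nu_aX_a)$. Then $\mathbb EY=d_a$ and $Y\le\log(c/4)$.

We first show that $\mathbb Ee^{-Y}\le1$. Since $d_a>0$, we have $\nu_a>0$. For $0<\nu<\nu_a$, concavity in $\nu$ gives $\mathbb E[X_a/(1+\nu X_a)]\ge0$. Equivalently, $\mathbb E[1/(1+\nu X_a)]\le1$. Fatou's lemma, as $\nu\uparrow\nu_a$, proves the claim.

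Put $\beta=\langle b\rangle$. We next show that

$$f''(b+s)\le\frac c{2\beta^3}\,e^{-s}\qquad\text{for }s\le\log(c/4),\ b+s\ne c.\tag{10}$$

The left side vanishes if $b+s<c$, and it equals $2/(b+s)^3$ if $b+s>c$. In the latter case there are two possibilities.

- If $s\ge0$, then $b+s\ge\beta$ and $e^s\le c/4$, which gives (10).
- If $s<0$, then $\beta=b$. The function $e^u/u^3$ increases for $u\ge3$, so $e^s/(b+s)^3\le1/b^3$. This gives (10) because $c\ge4$.

The derivative $f'$ is absolutely continuous. Taylor's formula with integral remainder and (10) yield

$$f(b+Y)\le f(b)-\frac Y{\beta^2}+\frac c{2\beta^3}\big(e^{-Y}-1+Y\big).$$

Taking expectations gives

$$\mathbb Ef(b+Y)\le f(b)-\frac{d_a}{\beta^2}\Big(1-\frac c{2\beta}\Big).$$

Since $\beta\ge c$, we have $(1-\frac c{2\beta})(1+\frac c\beta)\ge1$. The decrease is therefore at least $d_a/(\beta(\beta+c))$. □

### B.5 Proof of Lemma 8

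Let $Z_a=\int e^{b_a}d\pi$. Initially $\log Z_a=B$. A pull for $a$ multiplies $Z_a$ by $1+\bar\nu X_a$, so it changes $\log Z_a$ and $E_a$ by the same amount. Hence

$$E_a=\log Z_a-B+(\text{total decrease of }\log Z_a\text{ at releases}).\tag{11}$$

*The decrease at one release.* Let $b$ be the reserve before the release, and let $p=p_{\varphi\circ b}$ be the posterior after it. By Jensen's inequality and the convexity of $g$, the decrease of $\log Z_a$ is

$$\log\int e^{g(b(\nu))}p(d\nu)\ge g\Big(\int b\,dp\Big).$$

Since $\varphi$ is concave, $\varphi(b^*)-\varphi(b(\nu))\ge\varphi'(b^*)\,(b^*-b(\nu))$. Lemma 6 gives $\langle b^*\rangle/R\le2/\sqrt R\le1/24$, so $\varphi'(b^*)\ge(24/25)^2$ by Lemma 10. Applying Lemma 3 to $\varphi\circ b$, we obtain

$$b^*-\int b\,dp\le(25/24)^2(2\lambda+2\log3)\le5\lambda.$$

By Lemma 10, the decrease is at least $g(b^*-5\lambda)\ge g(b^*)-10\lambda\sqrt{g(b^*)/R}$.

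*The decrease over all releases.* Fix $U\in\mathcal U_o$ and put $G=\sum_{a\in U}G_a$. By (8), $G\ge n$. We sum the last bound over the $n$ releases and the literals of $U$. There are at most $nw$ terms, so by the Cauchy–Schwarz inequality the total decrease is at least

$$G-10\lambda\sqrt{\frac{nwG}R}\ge G\Big(1-\frac{10\lambda}B\Big)\ge n\Big(1-\frac{10\lambda}B\Big).\tag{12}$$

*The remaining reserve.* Pulls do not change $b_a(0)$, so $f(b_a(0))=1/B+n/R$. Since $f(b)\ge2/c-b/c^2$ for all $b$, we get $b_a(0)\ge c-c^2n/R$.

Let $t_a$ be the number of pulls made for $a$. We have $X_a\ge-1$, and $\varphi$ is increasing and 1-Lipschitz. By induction over the steps,

$$b_a(\nu)\ge b_a(0)+t_a\log(1-\nu)\qquad(0\le\nu<1).$$

The right side is at least $b_a(0)-1$ on $[0,1/(t_a+1))$. This interval has prior mass $(t_a+1)^{-\kappa}$. Hence $\log Z_a\ge-c^2n/R-\kappa\log(1+t_a)$. Using $|U|\le w$, $\sum_at_a\le t$ and the concavity of the logarithm,

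$$\sum_{a\in U}\log Z_a\ge-\frac{c^2n}{B^2}-\kappa w\log(1+t/w).\tag{13}$$

Finally, $10\lambda/B+c^2/B^2\le(5/4+1/6)\theta\le2\theta$. Substituting (12) and (13) into (11) proves the inequality of the lemma. Releases change neither $t$ nor any $E_a$, so the inequality also bounds their number between two pulls. □

### B.6 Proof of Theorem 2

We treat the positive answer. The negative case follows by reflecting the construction about $\xi$. Step 2 adapts the minimax regret construction of Auer et al. (2002).

*Step 1: reduction to one clause.* Let the arms of a largest minimal clause be $1,\dots,w$. Give every other arm the mean $(1+\xi)/2$. By monotonicity and minimality, the answer is then positive if and only if one of the arms $1,\dots,w$ is good.

Let $\Delta=c_1/(K+\ell)^2$, where $c_1>0$ is sufficiently small in terms of $\xi$. Put $D=d(\xi+\Delta,\xi)$. For $z\in[-1,2]^w$, let $P_z$ be the Bernoulli model with $\mu_i=\xi+z_i\Delta$ for $i\le w$. By Taylor's theorem, $D=\Theta(\Delta^2)$ and

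$$d(\xi+s\Delta,\xi+s'\Delta)=(1+O(\Delta))(s-s')^2D\qquad(s,s'\in[-1,2]).$$

Suppose $m=\max_iz_i\ge1$. Every other minimal clause involves an arm outside $\{1,\dots,w\}$. A feasible solution of (1) is therefore obtained by setting $S_a=1/d_a$ on the true literals of the outside arms and of one arm with $z_i=m$. This gives

$$Q^*\le\frac1{d(\xi+m\Delta,\xi)}+O(K)=\frac{1+O(\Delta)}{m^2D}\le C(K+\ell)^4.$$

Put $\rho_0=(\sqrt{w\ell}+w)/12000$. Assume, for a contradiction, that $\mathbb E_z\tau\le Q^*(\ell_\delta+\rho_0)$ whenever $m\ge1$. Let $n_i=DN_i(\tau)$ for $i\le w$. The assumption and the proof of Proposition 1 give, respectively,

$$m^2\sum_i\mathbb E_zn_i\le(1+O(\Delta))(\ell_\delta+\rho_0),\qquad\sum_i(z_i^+)^2\,\mathbb E_zn_i\ge(1-O(\Delta))\ell_\delta.$$

Subtracting, and taking $c_1$ small enough,

$$\sum_{i\le w}\big(m^2-(z_i^+)^2\big)\,\mathbb E_zn_i\le2\rho_0.\tag{14}$$

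Let $P_0$ denote the negative model with $z=(-1,\dots,-1)$. If all $z_i\le1$, each of the first $w$ arms has divergence at most $5D$ from $P_z$ to $P_0$.

*Step 2: finding the most informative arm.* Let $\eta=\frac12\min(1,\sqrt{w/\ell})$ and $z=(1,1-\eta,\dots,1-\eta)$. By (14), $\sum_{i>1}\mathbb E_zn_i\le2\rho_0/\eta$. Since $w\ge2$, some $j>1$ has $\mathbb E_zn_j\le4\rho_0/(\eta w)$.

Let $z'$ be obtained from $z$ by raising coordinate $j$ to $1+\eta$. By (14), $\mathbb E_{z'}n_1\le\rho_0/\eta$. For the pair $(P_z,P_{z'})$, the left side of (2) is at most $18\eta\rho_0/w$. By Pinsker's inequality, the probabilities of $\{n_1>\ell/40\}$ under these two models differ by at most $3\sqrt{\eta\rho_0/w}$.

Let $A$ be the event that the algorithm answers "positive" with $\sum_in_i\le\ell/20$. Then $P_0(A)\le\delta$. Apply (2) to the run halted just before $D\sum_{i\le w}N_i$ would exceed $\ell/20$. Using $d(p,q)\ge p\log(1/q)-\log2$, we get $P_z(A)\,\ell\le\ell/4+\log2$. Therefore

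$$P_z\Big[\sum_in_i\le\frac\ell{20}\Big]\le\frac14+\frac{\log2}\ell+\delta<\frac12.$$

Markov's inequality, applied to $\sum_{i>1}n_i$ under $P_z$ and to $n_1$ under $P_{z'}$, now gives

$$P_z\Big[n_1>\frac\ell{40}\Big]\ge\frac12-\frac{80\rho_0}{\eta\ell},\qquad P_{z'}\Big[n_1>\frac\ell{40}\Big]\le\frac{40\rho_0}{\eta\ell}.$$

Put $s=\min(\ell,\sqrt{w\ell})$ and $y=\rho_0/s$. Then $\eta\ell=s/2$ and $\eta/w\le1/(2s)$. The bounds above imply $\frac12\le240y+3\sqrt{y/2}$, and hence

$$\rho_0\ge\min(\ell,\sqrt{w\ell})/1000.\tag{15}$$

In particular, $\rho_0\ge1/500$.

*Step 3: finding a good arm.* Let $P^{j}$ be the model with $z_j=1$ and all other $z_i=-1$. Put $N_0=\lceil1/(200D)\rceil$, so that $1/200\le N_0D\le1/160$. Call an arm $i\le w$ *inspected* once it has received $N_0$ pulls.

Halt the run when arm $j$ is inspected or the algorithm stops. For the pair $(P^j,P_0)$, the left side of (2) is at most $5N_0D\le1/32$. By Pinsker's inequality, an event determined at the halting time has probabilities within $1/8$ of each other under these two models.

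Under $P^j$, the probability of answering "positive" without inspecting $j$ is therefore at most $\delta+1/8$. So $j$ is inspected with probability at least $7/8-2\delta\ge3/4$. By (14), the expected number of other inspected arms is at most $400\rho_0$.

Let $A_j$ be the event that $j$ is inspected and at most $1600\rho_0$ arms are inspected before it. Markov's inequality gives $P^j(A_j)\ge1/2$, and hence $P_0(A_j)\ge3/8$. At most $1600\rho_0+1$ of the events $A_1,\dots,A_w$ can occur together. Thus

$$3w/8\le1600\rho_0+1\le2100\rho_0,$$

that is, $w\le5600\rho_0$.

If $w\le\ell$, then (15) gives $\sqrt{w\ell}\le1000\rho_0$. Otherwise $\sqrt{w\ell}\le w$. In both cases $\sqrt{w\ell}+w\le11200\rho_0$, which contradicts the definition of $\rho_0$. □
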